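\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\pa}[1]{\langle #1\rangle_t}

\begin{document}
\title{Admissibility of Predictive Densities and Variance Estimators That Ignore a Normal Observation with Unknown Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Chi-squared variable is observed together with a $p$-variate normal variable that has the same unknown scale and an unknown mean. The best equivariant variance estimator and the best equivariant predictive density for a future Chi-squared variable ignore the normal variable, and both are known to be inadmissible. We ask when that variable can be ignored without losing admissibility. For a flat prior on the mean and a proper prior with a regular tail on the variance, we obtain a necessary and sufficient integral test, which is the same for prediction and for point estimation. Under an inverse Chi-squared prior on the variance or a half-$t$ prior on the standard deviation, the Bayes rule is admissible exactly when the prior has at least $p$ degrees of freedom. The test differs from those of Brown's type by a logarithmic factor raised to the power $p$. We also show that any predictive density that ignores the normal variable, Bayesian or not, is inadmissible if its limiting risk at large variances is below that of the Jeffreys prior of the full model. This bound is sharp. The bound and the critical tail index $p$ persist for a wide class of non-normal observations.
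\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\X$, $V$ and $W$ be independent, with
\[
\X\sim{\rm N}_p(\bmu,sI_p),\qquad V\sim s\chi^2(n_1),\qquad W\sim s\chi^2(n_2),
\]
where $p\in\mathbb N$ and $n_1,n_2>0$ are given and $\bmu\in\mathbb R^p$ and $s>0$ are unknown. Write $f_n(\cdot|s)$ for the density of $s\chi^2(n)$. We observe $(\X,V)$ and report a density $q(\cdot;\X,V)$ for $W$, whose Kullback--Leibler risk is
\[
R((\bmu,s),q)=E\Big[\log\frac{f_{n_2}(W|s)}{q(W;\X,V)}\Big]\in[0,\infty].
\]
This is the canonical form of a linear model with $p$ regression coefficients and residual sum of squares $V$. We say that $q$ \emph{ignores} $\X$ if it depends on the data only through $V$, and we then write its risk as $R(s,q)$. Admissibility always refers to the class of all rules based on $(\X,V)$.

The priors $d\bmu\,s^{-k-1}ds$, $k\ge0$, give the equivariant predictive densities
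\[
q_k(w;v)=\frac{1}{B(n_1/2+k,n_2/2)}\frac{v^{n_1/2+k}w^{n_2/2-1}}{(v+w)^{(n_1+n_2)/2+k}} .
\]
The best of them is $q_0$, and the Jeffreys prior of the full model gives $q_{p/2}$. Hamura and Kubokawa (2020) showed that $q_0$ is dominated by hierarchical Bayes predictive densities that use $\X$. This is the predictive version of the theorem of Stein (1964) on estimating $s$.

These results concern equivariant rules, but $\X$ is ignored much more widely. Every Bayesian analysis with a flat prior on $\bmu$ ignores it, whatever prior $\pi$ is put on $s$, and so does every analysis based on the restricted likelihood. If $\pi$ is proper, no function of $V$ improves on the resulting rule, and any improvement must come from $\X$ alone. The question of this paper is when such an improvement exists.

For proper priors with a regular tail, Theorem \ref{thm:test} shows that the Bayesian predictive density is admissible if and only if
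\begin{equation}
\int^\infty r(s)\Big\{\log\Big(e+\frac1{r(s)}\Big)\Big\}^p\frac{ds}{s}=\infty,
\qquad\text{where}\quad r(s)=\frac{s^{-p/2-1}}{\pi(s)} .
\label{eq:test}
\end{equation}
Theorem \ref{thm:est} shows that the same test settles Stein's estimation problem. For instance, with $n=n_1+p$ observations and $b>0$, the estimator $(V+b)/c$ is admissible under squared error if and only if $c\ge n+2$. Theorem \ref{thm:all} covers arbitrary predictive densities that ignore $\X$. It shows that an admissible one must have maximum risk at least as large as the risk of $q_{p/2}$, which grows linearly in $p$.

Stein's theorem was extended to other distributions and losses by Brown (1968). Smooth and generalized Bayes improvements were found by Brewster and Zidek (1974), Strawderman (1974), Kubokawa (1994) and Maruyama (2026), among others. For the prediction of a normal vector with unknown variance, see Kato (2009) and Boisbunon and Maruyama (2014). In these papers the rule to be improved is equivariant, which allows the scale to be removed from the risk comparison. That reduction is not available for the rules studied here.

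Integral tests for admissibility go back to Karlin (1958) and Brown (1971), and Brown, George and Xu (2008) carried part of this theory over to predictive densities. When $\X$ is absent, Komaki (2026) proved that $q_0$ is admissible, and Li and Komaki (2026) proved that its analogue for $d$ independent gamma scales is admissible exactly when $d\le2$. Less is known when there is a nuisance parameter. Brown (1979) gave general heuristics, and Maruyama and Strawderman (2020, 2023) treated estimation of the mean when the scale is the nuisance. We know of no earlier necessary and sufficient test for the normal variance when the mean is the nuisance.

Several tools in the proofs are borrowed. Admissibility is proved by the method of Blyth (1951). The idea of choosing the prior of $\bmu$ given $s$ so that the distribution of $\X$ does not depend on $s$ comes from Lehmann and Stein (1948). Our dominating rules are modelled on the flows of finite energy in Lyons (1983). The beta--gamma decomposition is used much as in Komaki (2026) and Li and Komaki (2026). The main new steps are Lemmas \ref{lem:flow}, \ref{lem:cutoff} and \ref{lem:priors}, which produce the same logarithmic factor in the two directions of the test.

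\section{Bayesian Predictive Densities}
\label{sec:bayes}
This section collects the facts about Bayesian predictive densities that are needed below. The letters $c$ and $C$ denote positive constants that may change from line to line, and $A\asymp A'$ means $cA\le A'\le CA$.

Put $T=V+W$ and $N=n_1+n_2$. The ratio $Y=V/T$ has the ${\rm Beta}(n_1/2,n_2/2)$ distribution and is independent of $(\X,T)$. A \emph{prior} on $s$ is a nonzero measure $\pi$ on $(0,\infty)$ such that $m_1(v)=\int f_{n_1}(v|s)\pi(ds)$ is finite for all $v>0$. Let
\begin{equation}
m(t)=\int f_N(t|s)\pi(ds),\qquad M(t)=t\,m(t),\qquad \cL(t)=\int s^{-N/2}e^{-t/(2s)}\pi(ds),
\label{eq:marg}
\end{equation}
so that $M(t)\propto t^{N/2}\cL(t)$. The marginal density of $(V,T)$ is $m(v,t)=m(t)f_Y(v/t)/t$, where $f_Y$ is the density of $Y$. The Bayesian predictive density for $d\bmu\,\pi(ds)$ is given by
\begin{equation}
q_\pi(t-v;v)=\frac{m(v,t)}{m_1(v)}\ \propto\ (t-v)^{n_2/2-1}\cL(t),\qquad t>v .
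\label{eq:qpi}
\end{equation}

The first proposition is a counterpart of the complete class theorem of Brown, George and Xu (2008).

\begin{prp}
\label{prp:complete}
If $q$ ignores $\X$ and is admissible, then $q=q_\pi$ almost everywhere for some prior $\pi$.
\end{prp}

Our inadmissibility results use the doubling condition
\begin{equation}
m(t)\le C\,m(2t)\qquad\text{for all }t\ge1 .
\label{eq:D}
\end{equation}
For the exact test we need a little more. Call $\pi$ \emph{regular} if it is proper and has a positive density $\pi(s)$ on some half-line $[s_0,\infty)$ such that $a(s)=s\pi(s)$ satisfies
\begin{equation}
a(s')\le Ca(s)\quad\text{and}\quad a(s)\le Ca(2s)\qquad\text{for } s_0\le s\le s' .
\label{eq:reg}
\end{equation}
Nothing further is assumed on $(0,s_0)$. Every proper prior whose density is regularly varying at infinity with index less than $-1$ is regular. By rescaling the data, we shall always take $s_0=1$.

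\begin{prp}
\label{prp:doubling}
\begin{itemize}
\item[{\rm(i)}] If $\limsup_{s\to\infty}R(s,q_\pi)<\infty$, then \eqref{eq:D} holds.
\item[{\rm(ii)}] If $\pi$ is regular, then for each $n>0$ we have $t\int f_n(t|s)\pi(ds)\asymp a(t)$ on $t\ge1$. In particular, \eqref{eq:D} holds.
\end{itemize}
\end{prp}

\section{Admissibility Conditions}
\label{sec:main}
We begin with the exact test.

\begin{thm}
\label{thm:test}
Let $\pi$ be regular. Then $q_\pi$ is admissible if and only if \eqref{eq:test} holds.
\end{thm}

The function $r$ in \eqref{eq:test} is the ratio of the Jeffreys prior to $\pi$. The sample sizes $n_1$ and $n_2$ play no role.

The form of the test has the following informal explanation. A correction that lowers the risk at moderate values of $s$ has to be continued to all larger values of $V$. If at $V\approx t$ it is spread over a ball of radius $\varrho$ in $\x$, its cost per unit of $\log t$ is of order $1/\{\varrho^pM(t)\}$. The natural radius $\varrho=\sqrt t$ would lead to the integral $\int^\infty r(s)\,ds/s$, a test of Brown's type. However, the risk may not increase at any $(\bmu,s)$, and this limits the radius to about $\sqrt t/\log\{1/r(t)\}$. Corollary \ref{cor:tails} shows that the two tests are different.

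The inadmissibility half of Theorem \ref{thm:test} needs neither propriety nor a density, and light tails give admissibility without any regularity. Let $\Phi(r)=r\{\log(e+1/r)\}^p$.

\begin{thm}
\label{thm:general}
\begin{itemize}
\item[{\rm(i)}] Suppose that a prior $\pi$ satisfies \eqref{eq:D} and
\begin{equation}
\int_1^\infty\Phi\Big(\frac{t^{-p/2-1}}{m(t)}\Big)\frac{dt}{t}<\infty .
\label{eq:conv}
\end{equation}
Then $q_\pi$ is inadmissible. There is a predictive density whose risk is strictly smaller wherever that of $q_\pi$ is finite.
\item[{\rm(ii)}] If $\pi$ is proper and $\liminf_{S\to\infty}S^{p/2}\pi((S,\infty))=0$, then $q_\pi$ is admissible.
\end{itemize}
\end{thm}

We next drop the assumption that the rule is Bayesian. With $\psi$ the digamma function, the constant risk of $q_k$ is
\[
\rho(k)=\log\frac{\Gamma(n_1/2+k)}{\Gamma(N/2+k)}+\Big(\frac N2+k\Big)\psi\Big(\frac N2\Big)-\Big(\frac{n_1}2+k\Big)\psi\Big(\frac{n_1}2\Big)-\frac{n_2}2 .
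\]
It is strictly increasing in $k\ge0$, and $\rho(k)/k\to\psi(N/2)-\psi(n_1/2)>0$ as $k\to\infty$.

\begin{thm}
\label{thm:all}
Every predictive density $q$ that ignores $\X$ and satisfies
\[
\limsup_{s\to\infty}R(s,q)<\rho(p/2)
\]
is inadmissible. The constant is sharp: for each $b>0$, the predictive density $q_{p/2}(w;v+b)$ is admissible, and its risk tends to $\rho(p/2)$ as $s\to\infty$.
\end{thm}

Now consider estimating $s$ by $d>0$, under the squared error loss $(d/s-1)^2$ of Stein (1964) or the entropy loss $d/s-\log(d/s)-1$. In \eqref{eq:marg}, take $N=n_1+2$ for the former and $N=n_1$ for the latter. For any nonzero measure $\pi$ with $\cL$ finite on $(0,\infty)$, the generalized Bayes estimator for $d\bmu\,\pi(ds)$ is $\delta(V)$, where
\begin{equation}
\delta(t)=-\frac{\cL(t)}{2\cL'(t)} .
\label{eq:delta}
\end{equation}

\begin{thm}
\label{thm:est}
Under either loss, Theorem \ref{thm:test} and part {\rm(i)} of Theorem \ref{thm:general} hold with $\delta(V)$ in place of $q_\pi$.
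\end{thm}

Finally, our proof of the logarithmic factor uses the normality of $\X$, but the critical tail index does not depend on normality.

\begin{thm}
\label{thm:robust}
Suppose instead that $\X=\bmu+\sqrt s\,\Z$, where $\Z$ is independent of $(V,W)$ and has a known H\"older continuous density $f_Z$ with $f_Z(\x)=O(\|\x\|^{-p-\ep})$ for some $\ep>0$.
\begin{itemize}
\item[{\rm(i)}] If \eqref{eq:D} holds and $m(t)\ge ct^{-k-1}$ on $t\ge1$ for some $k<p/2$, then $q_\pi$ is inadmissible.
\item[{\rm(ii)}] If $\pi$ is regular and $\int^\infty r(s)\,ds/s=\infty$, then $q_\pi$ is admissible.
\end{itemize}
The same holds for $\delta(V)$ under either loss, and Theorem \ref{thm:all} remains true.
\end{thm}

\section{Examples}
\label{sec:examples}
In this section, the conditions are evaluated for some familiar priors and estimators.

\begin{cor}
\label{cor:tails}
Let $\pi$ be proper, with $\pi(s)\asymp s^{-\nu/2-1}(\log s)^{b_1}(\log\log s)^{b_2}$ for large $s$, where $\nu>0$. Then $q_\pi$, and $\delta(V)$ under either loss, are admissible exactly in the following cases:
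\[
\nu>p;\qquad \nu=p\ \text{ and }\ b_1<1;\qquad \nu=p,\ \ b_1=1\ \text{ and }\ b_2\le p+1 .
\]
\end{cor}

Without the logarithmic factor in \eqref{eq:test}, the last boundary would be $b_2\le1$.

The case $b_1=b_2=0$ contains the inverse gamma prior with shape $\nu/2$ on $s$ and the half-$t$ prior with $\nu$ degrees of freedom on $\sqrt s$. These give admissible rules if and only if $\nu\ge p$. By Theorem \ref{thm:robust}, the same is true if $\Z$ has, for example, a multivariate $t$ density or independent Laplace or logistic coordinates. Thus an inverse gamma prior with shape below $1/2$ gives an inadmissible rule as soon as there is one unknown mean with a flat prior, and a half-Cauchy prior does so as soon as there are two. By part (ii) of Theorem \ref{thm:general}, a log-normal prior gives an admissible predictive density in the normal model for every $p$.

\begin{cor}
\label{cor:linear}
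Let $b,c>0$. The estimator $(V+b)/c$ is admissible under squared error loss if and only if $c\ge n_1+p+2$, and under entropy loss if and only if $c\ge n_1+p$.
\end{cor}

To see the size of the bound in Theorem \ref{thm:all}, take $p=14$ and $n_1=n_2=3$, one of the designs simulated by Hamura and Kubokawa (2020). Then $\rho(0)\approx0.40$ and $\rho(7)\approx4.17$. An admissible predictive density that ignores $\X$ therefore has a maximum risk more than ten times the risk of $q_0$.

The dominating rules constructed below serve only to prove inadmissibility. We do not claim that they are Bayesian or that their gains are large.

\section{Appendix}
Section \ref{subsec:lemmas} contains the lemmas, and Section \ref{subsec:proofs} the proofs of the results stated above. In the lemmas, $N>0$ is arbitrary, so that they apply to all three losses. We write
\[
\pa{g}=\frac1{m(t)}\int g(s)f_N(t|s)\pi(ds),\qquad M_j=M(4^j),\qquad r_j=\frac{2^{-jp}}{M_j}\quad(j\ge0).
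\]
Then $\delta(t)=1/\pa{1/s}$, which is nondecreasing in $t$. For a function $F$ on $\mathbb R^p$, $P_sF$ denotes its convolution with the ${\rm N}_p(\bm0,sI_p)$ density.

\subsection{Lemmas}
\label{subsec:lemmas}

\begin{lem}
\label{lem:post}
Assume \eqref{eq:D}. For $t\ge1$ and $S>0$,
\[
\pa{t/s}\le C,\qquad \pa{(t/s)1\{s\le S\}}\le Ce^{-t/(8S)} .
\]
Moreover, $\log M(t)$ is Lipschitz in $\log t$ on $t\ge1$, and \eqref{eq:conv} holds if and only if $\sum_j\Phi(r_j)<\infty$.
\end{lem}

\begin{proof}
We have $\pa{e^{t/(4s)}}=\cL(t/2)/\cL(t)\le C$. Both bounds follow because $u\le Ce^{-u/8}e^{u/4}$ for $u>0$. Next, $tM'(t)/M(t)=N/2-\pa{t/s}/2$ is bounded. The last claim follows because $\Phi(r)\asymp\Phi(r')$ when $r\asymp r'$.
\end{proof}

Fix a real Schwartz function $\phi$ on $\mathbb R^p$ whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Fix also $\alpha\in(0,1]$; its value matters only in the proof of Theorem \ref{thm:robust}. For $\la>0$ we write $\phi_\la(\x)=\la^p\phi(\la\x)$, and similarly $\om_\la$.

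\begin{lem}
\label{lem:kernel}
There is a probability density $\om(\x)\asymp(1+\|\x\|)^{-p-\alpha}$ whose Fourier transform is supported in the unit ball and which has the following properties. For each $K\ge1$, with constants depending on $K$,
\begin{itemize}
\item[{\rm(i)}] $\om_\la*\om_{\la'}\le C\om_\la$ if $\la\le K\la'$;
\item[{\rm(ii)}] $|P_s(\phi_\la-\phi_{\la'})|\le Ce^{-c\la^2s}P_s\om_\la$ if $1/K\le\la/\la'\le K$;
\item[{\rm(iii)}] for every $\tau>0$ there is a function $\om^{(\tau)}$ with $P_\tau\om^{(\tau)}=\om$ and $|\om^{(\tau)}-\om|\le C\tau e^\tau\om$.
\end{itemize}
\end{lem}

\begin{proof}
By scaling, we may take $\la=1$. Let $\bar\om$ be the density proportional to $(1+\|\x\|)^{-p-\alpha}$. We first check (i) for $\bar\om$. It is clear for $\|\x\|\le1$. For $\|\x\|>1$, consider $\int\bar\om(\x-\y)\bar\om_{\la'}(\y)d\y$. The first factor is at most $C\bar\om(\x)$ when $\|\y\|\le\|\x\|/2$, and the second factor is at most $C\bar\om(\x)$ otherwise.

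Now let $\varrho$ be a Schwartz probability density whose Fourier transform $\hat\varrho$ is supported in the unit ball, and put $\om=\varrho*\bar\om$. Then $\om\asymp\bar\om$, and (i) follows.

If a Fourier transform is supported in a fixed ball and its derivatives of orders $0,\dots,p+1$ are bounded by $A$, then the function itself is bounded in absolute value by $CA\om$. The transform of $P_{s/2}(\phi-\phi_{\la'})$ is supported in $1/K\le\|\bm\zeta\|\le2K$, so we may take $A=Ce^{-cs}$. Applying $P_{s/2}$ once more and using $P_{s/2}\om\le2^{p/2}P_s\om$ gives (ii). For (iii), apply the same observation to $(e^{\tau\|\bm\zeta\|^2/2}-1)\hat\varrho(\bm\zeta)$ with $A=C\tau e^\tau$, and let $\om^{(\tau)}-\om$ be the convolution of the resulting function with $\bar\om$.
\end{proof}

The next lemma yields the dominating rules. Let $U_j$ be the uniform density on $[4^j,2\cdot4^j]$ and put
\[
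\beta_j(s)=\int U_j(t)\frac{f_N(t|s)}{m(t)}dt .
\]
Under \eqref{eq:D}, with $y=4^j/s$, we have
\begin{equation}
\beta_j(s)\asymp\frac1{M_j}\int_{4^j}^{2\cdot4^j}f_N(t|s)dt\asymp\frac{y^{N/2}e^{-y/2}}{M_j(1+y)},
\qquad\text{and so}\quad \beta_j(s)\le Ce^{-3y/8}\beta_{j-1}(s)\quad(j\ge1).
\label{eq:beta}
\end{equation}

\begin{lem}
\label{lem:flow}
Assume \eqref{eq:D} and \eqref{eq:conv}. There are functions $F_0,F_1,\dots$ on $\mathbb R^p$ with $|F_j|\le CM_j$ such that
\[
G(\bmu,s)=\sum_{j\ge0}P_sF_j(\bmu)\{\beta_j(s)-\beta_{j+1}(s)\}
\]
satisfies, for all $(\bmu,s)$,
\[
G(\bmu,s)>0\qquad\text{and}\qquad\sum_{j\ge0}P_s(F_j^2)(\bmu)\frac{\beta_j(s)}{M_j}\le CG(\bmu,s).
\]
\end{lem}

\begin{proof}
Put
\[
\ell_j=\log(e+1/r_j),\qquad \ep_j=r_j\ell_j^p,\qquad \la_j=\Lambda\ell_j2^{-j},
\]
where $\Lambda\ge1$ will be chosen below. By Lemma \ref{lem:post}, $\sum\ep_j<\infty$, $\ep_j\asymp\ep_{j+1}$ and $|\ell_{j+1}-\ell_j|\le C$. Since $\ell_j\ge1$, it follows that $\la_j\asymp\la_{j+1}$ and that $\la_j\le C\la_i$ for $i\le j$. Until $\Lambda$ is fixed, all constants are independent of it. Define
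\[
H_j=\sum_{i=0}^j\ep_i\om_{\la_i},\qquad F_j=\phi_{\la_j}*H_j .
\]
Since $|\phi|\le C\om$, part (i) of Lemma \ref{lem:kernel} gives $|F_j|\le C\om_{\la_j}$. Hence
\begin{equation}
|F_j|/M_j\le C\la_j^p/M_j=C\Lambda^pr_j\ell_j^p\le C\Lambda^p\ep_j .
\label{eq:Fbound}
\end{equation}
By \eqref{eq:beta} and \eqref{eq:Fbound}, the series defining $G$ converges absolutely and may be summed by parts.

Because $\phi_\la*\om_\la=\om_\la$, we have $F_0=\ep_0\om_{\la_0}$ and
\[
F_j-F_{j-1}=\ep_j\om_{\la_j}+E_j,\qquad E_j=(\phi_{\la_j}-\phi_{\la_{j-1}})*H_{j-1}\qquad(j\ge1).
\]
Therefore $G=G_0+\sum_{j\ge1}\beta_jP_sE_j$, where $G_0=\sum_{j\ge0}\ep_j\beta_jP_s\om_{\la_j}>0$. By parts (i) and (ii) of Lemma \ref{lem:kernel} and by \eqref{eq:beta},
\begin{equation}
\beta_j|P_sE_j|\le Ce^{-c\la_j^2s}e^{-3y/8}\,\beta_{j-1}P_s\om_{\la_{j-1}},\qquad y=4^j/s .
\label{eq:error}
\end{equation}
The product of $\la_j^2s$ and $y$ is $(\Lambda\ell_j)^2$, so one of them is at least $\Lambda\ell_j$. The coefficient in \eqref{eq:error} is thus at most $Ce^{-c\Lambda\ell_j}$, uniformly in $s$. Since $\ell_j\ge1$ and $e^{-\ell_j}\le r_j\le C\ep_{j-1}$, we can fix $\Lambda$ so large that this coefficient is at most $\ep_{j-1}/2$ for all $j\ge1$. Then $G\ge G_0/2$. Finally, \eqref{eq:Fbound} gives $F_j^2/M_j\le C\ep_j\om_{\la_j}$, which proves the last assertion.
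\end{proof}

The remaining two lemmas construct priors for Blyth's method. The first shows that a signed weight supported on $s\le A/(2L)$ can imitate $\pi$ up to $t\approx A$, provided that the weight is allowed to be exponentially large in $L$. Let $Q(z)=ze^{-z/4}$.

\begin{lem}
\label{lem:cutoff}
Let $\pi$ be regular, $L\in\mathbb N$, $A\ge20L^2$ and $S=A/(2L)$. There is a function $g$ with $g=1$ on $(0,S/5)$, $g=0$ on $(S,\infty)$ and $|g|\le C9^L$, nonnegative if $L=1$, such that $\chi(t)=\pa g$ has the following properties. It is nonincreasing with values in $(0,1]$, it is at least $1/2$ for $t\le A/4$, and
\begin{align}
M(t)^{1/2}\,t\,|\chi'(t)|&\le CM(A)^{1/2}Q(t/A)&&(t\ge1),\label{eq:chi1}\\
1-\chi(t)+\delta(t)|\chi'(t)|&\le CM(A)^{1/2}Q(1/A)&&(t\le1).\label{eq:chi2}
\end{align}
The constants do not depend on $L$ or $A$.
\end{lem}

\begin{proof}
The ${\rm Beta}(L,L)$ distribution function is
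\[
I(u)=\sum_{i=L}^{2L-1}\binom{2L-1}{i}u^i(1-u)^{2L-1-i}=\sum_{i=L}^{2L-1}c_iu^i ,
\]
where $\sum|c_i|\le9^L$. It satisfies $I(1-u)=1-I(u)$ and $I(u)\le\min(1,4u)^L$. Put $z=t/A$ and $\xi(t)=\int_1^2I(e^{-\tau z})d\tau$. Then $\xi$ is positive and decreasing, $\xi\ge1/2$ for $z\le1/4$, and
\begin{equation}
1-\xi(t)\le\min(1,8z)^L,\qquad
t|\xi'(t)|\le2\{I(e^{-z})-I(e^{-2z})\}\le2\min\{(8z)^L,4e^{-z}\}.
\label{eq:xi}
\end{equation}
Substituting $\zeta=2i\tau/A$ in the $i$th term shows that $\xi(t)=\int e^{-\zeta t/2}\sigma(\zeta)d\zeta$. Here $\sigma$ is supported in $[1/S,4/S]$, $|\sigma|\le9^LS$, and $\sigma\ge0$ if $L=1$.

Let $\nu$ be the image of $s^{-N/2}\pi(ds)$ under $\eta=1/s$. On $(0,1)$ it has density $\eta^{N/2-1}a(1/\eta)$. By \eqref{eq:reg}, $\nu((0,1/S))\le CS^{-N/2}a(S)$, and the density of $\nu$ on $[1/S,5/S]\subset(0,1)$ is at least $cS^{1-N/2}a(S)$. The convolution of $\sigma$ with the restriction of $\nu$ to $(0,1/S)$ is supported in $[1/S,5/S]$. It can therefore be written as $\tilde g(1/\eta)\nu(d\eta)$, where $\tilde g$ is supported in $[S/5,S]$ and $|\tilde g|\le C9^L$. Set $g=1_{(0,S]}+\tilde g$. The Laplace transform of a convolution is the product of the transforms, so
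\[
\chi=1-\vartheta+\xi\vartheta=1-(1-\xi)\vartheta,\qquad\text{where}\quad\vartheta(t)=\pa{1\{s>S\}} .
\]
Differentiation gives $2\vartheta'=\vartheta\pa{s^{-1}1\{s\le S\}}-(1-\vartheta)\pa{s^{-1}1\{s>S\}}$, and hence
\begin{equation}
0\le2\vartheta'\le\vartheta\,\pa{s^{-1}1\{s\le S\}}\le\vartheta/\delta .
\label{eq:theta}
\end{equation}
Thus $\chi$ is nonincreasing and $\xi\le\chi\le1$. By \eqref{eq:reg} and part (ii) of Proposition \ref{prp:doubling}, we also have, for all $t>0$,
\begin{equation}
M(t)\vartheta(t)^2\le M(t)\vartheta(t)=\int_S^\infty tf_N(t|s)a(s)\frac{ds}s\le Ca(S)\le CL^CM(A).
\label{eq:Mtheta}
\end{equation}

Let $t\ge1$. Then \eqref{eq:xi}, \eqref{eq:theta} and Lemma \ref{lem:post} give $t|\chi'|\le C\vartheta\min(1,8z)^Le^{-z/4}$. If $z\le1/16$, then $(8z)^L\le16z2^{-L}$, and \eqref{eq:chi1} follows from \eqref{eq:Mtheta}. If $z>1/16$, it follows from $M(t)\le CM(A)$.

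Let $t\le1$. By \eqref{eq:xi}, \eqref{eq:theta} and $\delta(t)\le\delta(1)$, the left side of \eqref{eq:chi2} is at most $C\vartheta(1)(8/A)^L\le C\vartheta(1)2^{-L}/A$. Now apply \eqref{eq:Mtheta} at $t=1$.
\end{proof}

\begin{lem}
\label{lem:priors}
Let $\pi$ be regular and satisfy \eqref{eq:test}. For arbitrarily large numbers $B$ there are functions $D(\bmu,s)\ge0$ with the following properties, where $c$ and $C$ do not depend on $B$.
\begin{itemize}
\item[{\rm(i)}] $\sup_s\int D(\bmu,s)d\bmu<\infty$, and $D(\bmu,s)\ge cB^2\om(\bmu)$ for $s<2$.
\item[{\rm(ii)}] The function $h(\x,t)=\pa{P_sD(\cdot,s)(\x)}$ is positive and nonincreasing in $t$. With $h'=\partial h/\partial t$ and $\Omega(\x)=\sup_{t\le1}\{h(\x,t)-h(\x,1)+\delta(t)|h'(\x,t)|\}$,
\[
\int_{\mathbb R^p}\Big\{\frac{\Omega(\x)^2}{h(\x,1)}+\int_1^\infty tM(t)\frac{h'(\x,t)^2}{h(\x,t)}dt\Big\}d\x\le CB .
\]
\end{itemize}
\end{lem}

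\begin{proof}
\emph{Step 1: weights.} By Proposition \ref{prp:doubling} and Lemma \ref{lem:post}, $\sum\Phi(r_j)=\infty$, and there is $K\ge2^p$ with $1/K\le r_{j+1}/r_j\le K$. Fix a large integer $J$; constants will not depend on it. Let $r_j^*=r_j$ for $j\le J$ and $r_j^*=r_JK^{J-j}\le r_j$ for $j>J$. Put $R_j=\sum_{i\ge j}r_i^*$ and
\[
L_j=\max\{1,\lfloor\kappa\log(R_j/r_j^*)\rfloor\},\qquad d_j=r_j^*L_j^p,\qquad B_j=\sum_{i\ge j}d_i\ge R_j .
\]
If $\sum r_j=\infty$ we take $\kappa=0$, so that $L_j=1$ for all $j$. Otherwise $\kappa>0$ is a small constant, to be fixed in Step 2, with $\kappa\log\{K(K+1)\}\le1$.

Since $R_{j+1}\le R_j\le(K+1)R_{j+1}$, we have $|L_{j+1}-L_j|\le1$. Consequently $L_j2^{-j}$ is nonincreasing and $B_j\le(1+2^pK)B_{j+1}$. Also $L_j=1$ for $j>J$, and $L_j\le C(1+j)$ for all $j$. Hence there is $j_0$, independent of $J$, such that $4^j\ge20L_j^2$ for $j\ge j_0$. Put $B=B_{j_0}$.

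We claim that $B\to\infty$ as $J\to\infty$. This is clear if $\sum r_j=\infty$. Otherwise let $\bar R_j=\sum_{i\ge j}r_i$. By Fatou's lemma,
\[
\liminf_{J\to\infty}B\ge(\kappa/2)^p\sum_{j\ge j_0}r_j\log^p(\bar R_j/r_j).
\]
This series diverges, because $\sum\Phi(r_j)=\infty$, $\log(e+1/r_j)\le\log(\bar R_j/r_j)+\log(e+1/\bar R_j)$, and
\[
\sum_jr_j\log^p(e+1/\bar R_j)\le\int_0^{\bar R_0}\log^p(e+1/u)\,du<\infty .
\]

\emph{Step 2: positivity.} By part (iii) of Lemma \ref{lem:kernel}, there is $\tau_0\le1$ such that $\om/2\le\om^{(\tau)}\le2\om$ for $\tau\le\tau_0$. Put $\la_j=\tau_0^{1/2}L_j2^{-j}$, which is nonincreasing and at most $1$ for $j\ge j_0$. Let $g_j$ and $\chi_j$ be given by Lemma \ref{lem:cutoff} with $(L,A)=(L_j,4^j)$, and define
\begin{equation}
D(\bmu,s)=\sum_{j\ge j_0}d_jB_j\,\om^{(\la_j^2s)}(\la_j\bmu)\,g_j(s).
\label{eq:Dsum}
\end{equation}
For fixed $J$ we have $d_jB_j\la_j^{-p}=O(K^{-2j}2^{jp})$, so $\sup_s\int|D|d\bmu<\infty$. Since $2d_lB_l\ge B_l^2-B_{l+1}^2$ and $\om(\la_l\x)\ge c\,\om(\la_j\x)$ for $l\ge j$,
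\begin{equation}
\sum_{l\ge j+i}d_lB_l\,\om(\la_l\x)\ge ce^{-Ci}B_j^2\,\om(\la_j\x)\qquad(i\ge0,\ j\ge j_0).
\label{eq:tail}
\end{equation}

Fix $s$. Call $l\ge j_0$ \emph{good} if $s<4^l/(10L_l^2)$, and let $\Sigma=\sum_{l\text{ good}}d_lB_l\om(\la_l\bmu)$. For good $l$ we have $g_l(s)=1$ and $\la_l^2s\le\tau_0$. The good terms of \eqref{eq:Dsum} therefore add up to at least $\Sigma/2$. Terms with $L_j=1$ are nonnegative. So the $j$th term can be negative only if
\begin{equation}
L_j\ge2\qquad\text{and}\qquad 2L_js\le4^j\le10L_j^2s .
\label{eq:bad}
\end{equation}

Let $j$ satisfy \eqref{eq:bad}. If $i\ge2L_j$, then $i\ge4$ and $L_{j+i}\le3i/2$, so that $4^{j+i}/(10L_{j+i}^2)>4^j/4\ge s$ and $j+i$ is good. By \eqref{eq:tail},
\[
\Sigma\ge ce^{-CL_j}B_j^2\om(\la_j\bmu).
\]
On the other hand, $\la_j^2s\le L_j/2$, $|g_j|\le C9^{L_j}$, and
\[
d_j/B_j\le L_j^pr_j^*/R_j\le L_j^pe^{-L_j/\kappa}.
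\]
By part (iii) of Lemma \ref{lem:kernel}, the $j$th term is thus at most $e^{(C-1/\kappa)L_j}\Sigma$ in absolute value, with $C$ independent of $\kappa$. For each $L\ge2$, at most $5L$ indices with $L_j=L$ satisfy \eqref{eq:bad}. Fix $\kappa$ so small that $\sum_{L\ge2}5Le^{(C-1/\kappa)L}\le1/4$. Then $D\ge\Sigma/4$. When $\kappa=0$, no index satisfies \eqref{eq:bad} and the same bound holds. If $s<2$, every index is good, and (i) follows from \eqref{eq:tail}.

\emph{Step 3: the integral bound.} By construction,
\[
h(\x,t)=\sum_{j\ge j_0}d_jB_j\,\om(\la_j\x)\chi_j(t),
\]
which is positive and nonincreasing in $t$. Put $z_j=t/4^j$ and
\[
\Xi(\x,t)=\sum_{j\ge j_0}d_jB_j\,\om(\la_j\x)M_j^{1/2}Q(z_j).
\]
By \eqref{eq:chi1} and \eqref{eq:chi2}, $M(t)^{1/2}t|h'|\le C\Xi$ for $t\ge1$, and $\Omega(\x)\le C\Xi(\x,1)$. Since $\chi_l(t)\ge1/2$ when $4^l\ge4t$, \eqref{eq:tail} gives
\[
h(\x,t)\ge c(1+z_j)^{-C}B_j^2\om(\la_j\x)\qquad\text{for every }j\ge j_0 .
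\]
As $\sum_jQ(z_j)\le C$, the Cauchy--Schwarz inequality yields
\[
\int\frac{\Xi(\x,t)^2}{h(\x,t)}d\x\le C\sum_{j\ge j_0}d_j^2M_j\la_j^{-p}Q(z_j)(1+z_j)^C\le C\sum_{j\ge j_0}d_jQ(z_j)(1+z_j)^C .
\]
Here we used $M_j\la_j^{-p}=\tau_0^{-p/2}/(r_jL_j^p)\le C/d_j$. The value of the right side at $t=1$ and its integral with respect to $dt/t$ are both at most $CB$. This proves (ii).
\end{proof}

\subsection{Proofs}
\label{subsec:proofs}
For a predictive density that ignores $\X$, we write $q(t|v)=q(t-v;v)$ for $t>v$, and $q(t|v)=0$ otherwise.

\begin{proof}[\bf Proof of Proposition \ref{prp:complete}]
Since $q_0$ has finite risk, $q$ has finite risk for some $s$. Hence $q(t|v)>0$ for almost all $v<t$. Fix $0<\tau<\tau'$. Let $\mathcal U$ be the space of bounded functions $u(v,t)$ that vanish unless $\tau<t<\tau'$ and satisfy $\int u(v,t)q(t|v)dt=0$ for almost all $v$. For $\eta=1/s$, put
\[
G_u(\eta)=E[u(V,T)\mid\tau<T<\tau'].
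\]
The conditional density of $T$ is $t^{N/2-1}e^{-\eta t/2}/Z(\eta)$, where $Z(\eta)$ is the normalizing constant. So $G_u$ extends to a bounded continuous function on $[0,\infty)$.

If $\inf G_u>0$, then $q(1+\ep u)$ dominates $q$ for small $\ep>0$, because $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. The subspace $\{G_u:u\in\mathcal U\}$ of $C_b[0,\infty)$ therefore misses the open cone of functions with positive infimum. By the Hahn--Banach theorem, it is annihilated by a positive linear functional $\Lambda$ with $\Lambda1=1$. On functions vanishing at infinity, $\Lambda$ is given by a finite measure $\nu_0$ on $[0,\infty)$.

We show that $\nu_0\ne0$. Take $\tau''\in(\tau,\tau')$ and a set $E\subset(\tau/4,\tau/2)$ of positive measure on which $\theta(v)=\int_\tau^{\tau''}q(t|v)dt\big/\int_{\tau''}^{\tau'}q(t|v)dt$ is bounded. The function
\[
u(v,t)=1_E(v)\{1_{(\tau,\tau'')}(t)-\theta(v)1_{(\tau'',\tau')}(t)\}
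\]
belongs to $\mathcal U$, and $G_u(\eta)\to P(\tau Y\in E)>0$ as $\eta\to\infty$. If $\nu_0$ were zero, $\Lambda G_u$ would equal this limit, which is a contradiction.

Put $\cL_*(t)=\int e^{-\eta t/2}Z(\eta)^{-1}\nu_0(d\eta)$, which is finite for $t>\tau$. If $u\in\mathcal U$ vanishes for $t\le\tau''$, then $G_u$ vanishes at infinity, and therefore
\[
\iint_{v<t}u(v,t)v^{n_1/2-1}(t-v)^{n_2/2-1}\cL_*(t)\,dv\,dt=0 .
\]
On $\tau''<t<\tau'$ we may take for $u$ any bounded function minus its $q(\cdot|v)$-average over that interval. It follows that $q(t|v)$ is proportional in $t$ to $(t-v)^{n_2/2-1}\cL_*(t)$ there. Letting $\tau''\downarrow\tau$ extends this to $\tau<t<\tau'$.

Apply this with $(\tau,\tau')=(1/i,i)$ for $i\ge2$. The resulting Laplace transforms are proportional on $(1/2,2)$, so the underlying measures are proportional. Hence there is one measure $\nu$ on $[0,\infty)$ such that
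\[
q(t|v)\propto(t-v)^{n_2/2-1}\int e^{-\eta t/2}\nu(d\eta)
\]
for almost all $v<t$. Integrability in $t$ shows that $\nu(\{0\})=0$ and that $\int\eta^{-n_2/2}e^{-\eta v/2}\nu(d\eta)<\infty$ for all $v>0$. The image of $\eta^{-N/2}\nu(d\eta)$ under $s=1/\eta$ is the required prior.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prp:doubling}]
For (i), the event $\{V\le s,\ 8s\le T\le9s\}$ has a probability $c_0>0$ that does not depend on $s$. For $v\le s$, \eqref{eq:qpi} gives
\[
\int_{8s}^{9s}q_\pi(t|v)dt\le\int_{8s}^{9s}q_\pi(t|v)dt\Big/\int_{2s}^{4s}q_\pi(t|v)dt\le C\frac{\cL(8s)}{\cL(4s)} .
\]
The risk is the divergence between the law of $(V,T)$ and the law with density $f_{n_1}(v|s)q_\pi(t|v)$. Reducing both laws to the indicator of the event gives $R(s,q_\pi)\ge c_0\log\{\cL(4s)/\cL(8s)\}-C$, and \eqref{eq:D} follows.

For (ii), note that $tf_n(t|s)\propto(t/s)^{n/2}e^{-t/(2s)}$. The range $t\le s\le2t$ gives the lower bound. For the upper bound, use $a(s)\le Ca(t)$ on $s\ge t$ and $a(s)\le C(t/s)^Ca(t)$ on $1\le s\le t$. The range $s<1$ contributes at most $Ce^{-t/4}\le Ca(t)$.
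\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:test}]
If the integral in \eqref{eq:test} converges, then $q_\pi$ is inadmissible by Proposition \ref{prp:doubling} and part (i) of Theorem \ref{thm:general}, which is proved below.

Suppose that it diverges and that $\tilde q$ dominates $q_\pi$. Then $\tilde q\ne q_\pi$ on a set of positive Lebesgue measure. Put $\bar q=(\tilde q+q_\pi)/2$ and $\Delta(\bmu,s)=E\log(\bar q/q_\pi)$. Since $q_\pi$ is a proper Bayes rule in the model for $V$ and $q_0$ has constant risk, $R(s,q_\pi)$ is $\pi$-integrable. For $\pi$-almost every $s$ it is therefore finite, and domination gives
\[
\Delta(\bmu,s)\ge E\log\frac{\tilde q+q_\pi}{2(\tilde qq_\pi)^{1/2}}\ge0 .
\]
It follows that $\Delta_0=\iint_{s<2}\Delta(\bmu,s)\om(\bmu)d\bmu\,\pi(ds)>0$.

Let $\Pi=D(\bmu,s)d\bmu\,\pi(ds)$, with $D$ from Lemma \ref{lem:priors}. This is a finite measure, and $\int\Delta\,d\Pi\ge cB^2\Delta_0$. Under $\Pi$, the marginal density of $(\X,V,T)$ is $m(v,t)h(\x,t)$. We use the inequality
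\begin{equation}
h_1\log z\le h_1\log(h_1/h_2)-h_1+h_2z
\label{eq:young}
\end{equation}
with $z=\bar q/q_\pi\ge1/2$, $h_1=h(\x,t)$ and $h_2=h(\x,v)\ge h_1$. For fixed $(\x,v)$, we have $\int m(v,t)z\,dt=\int m(v,t)dt$. Moreover,
\[
h_1\log(h_1/h_2)-h_1+h_2\le(h_2-h_1)^2/h_2\le4(h_2^{1/2}-h_1^{1/2})^2 .
\]
Hence
\[
\int\Delta\,d\Pi\le4\iiint m(v,t)\{h(\x,v)^{1/2}-h(\x,t)^{1/2}\}^2dt\,dv\,d\x .
\]
Splitting the interval $(v,t)$ at $1$ and using the Cauchy--Schwarz inequality, we get
\[
\{h(\x,v)^{1/2}-h(\x,t)^{1/2}\}^2\le\frac{\Omega(\x)^2}{h(\x,1)}+\log\frac tv\int_v^t1\{u\ge1\}\,u\frac{h'(\x,u)^2}{h(\x,u)}du .
\]
The density $m(v,t)$ has finite total mass. For $u\ge1$, since $M(t)\le CM(u)$ when $t\ge u$,
\[
\iint_{v<u<t}m(v,t)\log\frac tv\,dv\,dt=E\Big[\log\frac1Y\int_u^{u/Y}M(t)\frac{dt}t\Big]\le CM(u)E[(\log Y)^2].
\]
Part (ii) of Lemma \ref{lem:priors} now gives $cB^2\Delta_0\le CB$. This is impossible for large $B$.
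\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:general}]
For (i), define
\[
u_j(v,t)=\frac{U_{j-1}(v)\{U_j(t)-U_{j+1}(t)\}}{m(v,t)},\qquad j\ge0 .
\]
These functions have disjoint supports, and $\int u_j(v,t)q_\pi(t|v)dt=0$ for every $v$. On the support of $u_j$ we have $1/32\le v/t\le1/2$. Thus $m(v,t)\asymp4^{-2j}M_j$ there, and $|u_j|\le C/M_j$. The density of $(V,T)$ is $m(v,t)f_N(t|s)/m(t)$, so by \eqref{eq:beta},
\[
E[u_j(V,T)]=\beta_j-\beta_{j+1},\qquad E[u_j(V,T)^2]\le C(\beta_j+\beta_{j+1})/M_j\le C\beta_j/M_j .
\]
Put $u=\sum_jF_j(\x)u_j(v,t)$, with $F_j$ from Lemma \ref{lem:flow}. Then $u$ is bounded, $E[u]=G$ and $E[u^2]\le CG$. For small $\ep>0$, $q_\pi(1+\ep u)$ is a predictive density, and
\[
E\log(1+\ep u)\ge(\ep-C\ep^2)G(\bmu,s)>0\qquad\text{for all }(\bmu,s).
\]
So the risk is strictly reduced wherever it is finite. If it is nowhere finite, then $q_0$ dominates $q_\pi$.

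For (ii), suppose that $q_\pi$ is dominated, and define $\bar q$ and $\Delta$ as in the previous proof. For $\pi$-almost every $s$, we have $\Delta(\bmu,s)>0$ for all $\bmu$. For $S\ge1$, let
\[
\Pi_S(d\bmu,ds)=S^{p/2}\,{\rm N}_p(d\bmu\mid\bm0,(2S-s)I_p)\,1\{s\le S\}\pi(ds).
\]
Its density with respect to $d\bmu\,\pi(ds)$ is at least $c$ on $\{\|\bmu\|\le1,\ s\le S\}$, so $\liminf_{S\to\infty}\int\Delta\,d\Pi_S>0$. Under $\Pi_S$, the marginal density of $(\X,V,T)$ is $S^{p/2}m(v,t)\chi(t)$ times the ${\rm N}_p(\bm0,2SI_p)$ density of $\x$, where $\chi(t)=\pa{1\{s\le S\}}$. By \eqref{eq:young} with $h_2=1$, we have $\chi\log z\le z-\chi$. Hence $\int\Delta\,d\Pi_S\le S^{p/2}\pi((S,\infty))$, which contradicts the assumption.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:all}]
Suppose that $q$ satisfies the hypothesis and is admissible. By Propositions \ref{prp:complete} and \ref{prp:doubling}, $q=q_\pi$ for a prior satisfying \eqref{eq:D}. Choose $k\in(0,p/2)$ with $\limsup_{s\to\infty}R(s,q)<\rho(k)$. We shall show that $H(t)=t^kM(t)$ is bounded away from zero on $t\ge1$. Then $m(t)\ge ct^{-k-1}$, so \eqref{eq:conv} holds, and Theorem \ref{thm:general} gives a contradiction.

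Let $Y'\sim{\rm Beta}(n_1/2+k,n_2/2)$ be independent of the data. Then $q_k(\cdot|v)$ is the density of $v/Y'$, and \eqref{eq:qpi} gives
\[
\frac{q(t|v)}{q_k(t|v)}=\frac{H(t)}{E[H(v/Y')]} .
\]
By Lemma \ref{lem:post}, the function $F(u)=\log H(e^{\max(u,0)})$ is Lipschitz on $\mathbb R$.

We split $\rho(k)-R(s,q)=E\log(q/q_k)$ according to whether $V<1$. The conditional divergence given $V$ is nonnegative, so the part with $V<1$ is at most $E[1\{V<1\}\log\{f_{n_2}(W|s)/q_k(W;V)\}]$. This tends to $0$ as $s\to\infty$, by equivariance and dominated convergence. By Jensen's inequality, the other part is at most
\[
E\big[1\{V\ge1\}\{F(\log T)-F(\log(V/Y'))\}\big].
\]
Removing the indicator changes this by at most $CE[1\{V<1\}|\log(Y/Y')|]$, which also tends to $0$. Hence there is $u_1$ such that
\[
E[F(u+Z_1)-F(u+Z_2)]\ge0\qquad\text{for all }u\ge u_1 ,
\]
where $Z_1=\log(T/s)$ and $Z_2=\log\{V/(sY')\}$. The joint law of $(Z_1,Z_2)$ is free of $s$ and has finite second moments, and $E[Z_1-Z_2]=E\log Y'-E\log Y>0$. Integrating over $u_1\le u\le u_2$, we obtain
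\[
0\le E\int_{Z_2}^{Z_1}\{F(u_2+z)-F(u_1+z)\}dz\le E[Z_1-Z_2]\{F(u_2)-F(u_1)\}+CE[Z_1^2+Z_2^2].
\]
Thus $F$ is bounded below, as required.

Finally, $q_{p/2}(w;v+b)$ is the Bayesian predictive density for the regular prior $s^{-p/2-1}e^{-b/(2s)}ds$, for which $r(s)\to1$. It is admissible by Theorem \ref{thm:test}. Its risk at $s$ equals the risk of $q_{p/2}(w;v+b/s)$ at unit variance, which tends to $\rho(p/2)$ by dominated convergence.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:est}]
We use the identities
\[
\frac ts f_n(t|s)=nf_{n+2}(t|s),\qquad
\frac{\partial}{\partial t}\frac{f_N(t|s)}{m(t)}=\frac{1-\delta(t)/s}{2\delta(t)}\,\frac{f_N(t|s)}{m(t)} .
\]

First assume \eqref{eq:D} and \eqref{eq:conv}. Put
\[
u_j(t)=-\frac1{2\delta(t)m(t)}\int_0^t\{U_j(t')-U_{j+1}(t')\}dt' .
\]
This function is supported in $[4^j,8\cdot4^j]$. Since $\delta(t)\ge ct$ by Lemma \ref{lem:post}, it satisfies $|u_j(t)|\le C(4^{-j}t-1)/M_j$ there. Integration by parts gives
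\[
\int\{1-\delta(t)/s\}u_j(t)f_N(t|s)dt=\beta_j-\beta_{j+1},
\]
and, with $y=4^j/s$, \eqref{eq:beta} gives
\[
\int\Big(1+\frac ts\Big)u_j(t)^2f_N(t|s)dt\le\frac{C(1+y)y^{N/2}e^{-y/2}}{M_j^2}\int_0^7z^2e^{-yz/2}dz\le\frac{C\beta_j}{M_j}.
\]
Let $u=\sum_jF_j(\X)u_j(V)$. At most two terms are nonzero at any point, so $u$ and $\delta(V)u/V$ are bounded. Let $\ep>0$ be small. Under entropy loss, the estimator $\delta(1+\ep u)$ reduces the risk by
\[
E[\log(1+\ep u)-\ep u\delta/s]\ge(\ep-C\ep^2)G>0 .
\]
Under squared error loss, the estimator $\delta+\ep Vu$ is positive and reduces the risk by
\[
E[2\ep(1-\delta/s)(V/s)u-\ep^2(V/s)^2u^2]\ge n_1(2\ep-C\ep^2)G>0 .
\]
If the risk of $\delta$ is nowhere finite, then $V/N$ dominates it. This proves inadmissibility.

Now let $\pi$ be regular and satisfy \eqref{eq:test}, and let $\Pi$ be as in the proof of Theorem \ref{thm:test}. The risk of $\delta$ is $\pi$-integrable, and hence $\Pi$-integrable by part (i) of Lemma \ref{lem:priors}. The Bayes estimator $\delta_\Pi$ satisfies $1/\delta_\Pi=1/\delta-2h'/h$. Thus $\delta/\delta_\Pi=1+\zeta$ with $\zeta=-2\delta h'/h\ge0$. The difference between the Bayes risks of $\delta$ and $\delta_\Pi$ is the integral over $(\x,v)$ of
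\[
m\,h\,\{\zeta-\log(1+\zeta)\}\qquad\text{or}\qquad (n_1/v)\,m\,h\,\delta_\Pi\zeta^2
\]
for entropy loss and squared error loss, respectively. In the first case $m=m_1$. In the second, $\delta_\Pi\le\delta$, and $n_1m\delta/v\le m_1$ by the Cauchy--Schwarz inequality. So in both cases the difference is at most
\[
4\iint m_1(v)\delta(v)^2\frac{h'(\x,v)^2}{h(\x,v)}dv\,d\x .
\]
For $v\ge1$, part (ii) of Proposition \ref{prp:doubling} with $n=n_1,N,N+2$ gives $\delta(v)\asymp v$ and $m_1(v)\delta(v)^2\asymp vM(v)$. For $v\le1$, the integrand is at most $m_1(v)\Omega(\x)^2/h(\x,1)$. By Lemma \ref{lem:priors}, the difference is at most $CB$.

If $\tilde\delta$ dominated $\delta$, then strict convexity of the loss and part (i) of Lemma \ref{lem:priors} would show that $(\delta+\tilde\delta)/2$ reduces the Bayes risk by at least $cB^2$. This is impossible for large $B$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:robust}]
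Let $P_sF(\x)=E[F(\x+\sqrt s\Z)]$ in Lemma \ref{lem:flow} and $P_sF(\x)=E[F(\x-\sqrt s\Z)]$ in Lemma \ref{lem:priors}. The hypotheses are the same for $\Z$ and $-\Z$. Apart from part (ii) of Theorem \ref{thm:general}, the preceding proofs use normality only through parts (ii) and (iii) of Lemma \ref{lem:kernel}, for which we now give substitutes.

Interpolating between the H\"older bound and the tail bound gives $\gamma\in(0,1]$ such that, for all $\x$ and $\y$,
\[
f_Z(\x)\le C(1+\|\x\|)^{-p-\gamma},\qquad
|f_Z(\x-\y)-f_Z(\x)|\le C\|\y\|^\gamma(1+\|\y\|)^{p+\gamma}(1+\|\x\|)^{-p-\gamma}.
\]
Take $\alpha=\gamma/2$.

For (i), we claim that, when $\la\asymp\la'$,
\begin{equation}
|P_s(\phi_\la-\phi_{\la'})|\le C(1+\la^2s)^{-\gamma/4}P_s\om_\la .
\label{eq:holder}
\end{equation}
By scaling, let $s=1$. If $\la\le1$, use $|\phi_\la-\phi_{\la'}|\le C\om_\la$. If $\la>1$, the left side is at most $C\la^{-\gamma}(1+\|\x\|)^{-p-\gamma}$ because $\phi_\la-\phi_{\la'}$ has integral zero, while $P_1\om_\la(\x)\ge c\la^{-\alpha}(1+\|\x\|)^{-p-\alpha}$. This proves \eqref{eq:holder}.

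By assumption, $r_j\le C2^{-(p-2k)j}$. In the proof of Lemma \ref{lem:flow}, now take $\ell_j=2^{\theta j}$ and $\ep_j=\ell_j^{-\gamma/4}$, where $\theta\in(0,1)$ satisfies $\theta(p+\gamma/4)\le p-2k$. Then $\sum\ep_j<\infty$, the $\la_j$ decrease geometrically, and $r_j\ell_j^p\le C\ep_j$, so \eqref{eq:Fbound} holds. By \eqref{eq:holder}, the coefficient in \eqref{eq:error} becomes
\[
C(1+\la_j^2s)^{-\gamma/4}e^{-3y/8}\le C(\Lambda\ell_j)^{-\gamma/4},
\]
which is at most $\ep_{j-1}/2$ for large $\Lambda$. The conclusion of Lemma \ref{lem:flow} follows, and with it inadmissibility under all three losses.

For (ii), we have $\sum r_j=\infty$, so $L_j=1$ for all $j$ in Lemma \ref{lem:priors}. Its proof then requires only that, for all small $\tau$, there be a function $\om^{(\tau)}$ between $\om/2$ and $2\om$ with $P_\tau\om^{(\tau)}=\om$. Put $\varphi^\tau=\phi-P_\tau\phi$. It tends to $0$ uniformly as $\tau\to0$. By part (i) of Lemma \ref{lem:kernel} with $\gamma$ in place of $\alpha$, we also have $|\varphi^\tau(\x)|\le C(1+\|\x\|)^{-p-\gamma}$ for $\tau\le1$. Since $\alpha<\gamma$, it follows that $\sup|\varphi^\tau|/\om\to0$. Hence $|\varphi^\tau|*\om\le\om/3$ for small $\tau$, and the series
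\[
\om^{(\tau)}=\om+\varphi^\tau*\om+\varphi^\tau*\varphi^\tau*\om+\cdots
\]
lies between $\om/2$ and $3\om/2$. The Fourier transform of $\phi$ equals $1$ on the support of that of $\om$, so taking transforms shows that $P_\tau\om^{(\tau)}=\om$. This gives admissibility under all three losses.

The proof of Theorem \ref{thm:all} uses only the cases covered by (i) and (ii).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:tails}]
The prior is regular, and $r(s)\asymp s^{(\nu-p)/2}(\log s)^{-b_1}(\log\log s)^{-b_2}$. The integral in \eqref{eq:test} converges if $\nu<p$. Since $\Phi(r)\ge r$, it diverges if $\nu>p$, or if $\nu=p$ and $b_1<1$. If $\nu=p$ and $b_1\ge1$, the substitution $u=\log s$ makes it comparable to $\int^\infty u^{-b_1}(\log u)^{p-b_2}du$. This diverges exactly when $b_1=1$ and $b_2\le p+1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:linear}]
Take $\pi(ds)=s^{-\nu/2-1}e^{-b/(2s)}ds$ with $\nu=c-N$. Then $\cL(t)\propto(t+b)^{-c/2}$, so \eqref{eq:delta} gives $\delta(t)=(t+b)/c$, and $m(t)\asymp t^{-\nu/2-1}$ on $t\ge1$. If $\nu<p$, then \eqref{eq:D} and \eqref{eq:conv} hold. If $\nu\ge p$, then $\pi$ is regular and satisfies \eqref{eq:test}. Theorem \ref{thm:est} applies in both cases.
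\end{proof}

\end{document}
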